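\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\BE}{\mathsf{E}}
\newcommand{\BP}{\mathsf{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\NS}{\mathsf{NS}_\delta}
\newcommand{\Rev}{\mathsf{R}_\delta}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Threshold Mechanisms under Privacy-Preserving Noise:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
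We give a short proof of the main theorem of Pourbabaee and Echenique on public-good mechanisms with randomly flipped reports. Types are independent, uniform and binary, the flip probability is fixed, and the target for their revenue functional is a fixed fraction of its asymptotic maximum. The theorem says that two threshold rules then minimize noise sensitivity, asymptotically in the number of agents. The original proof rests on the Majority is Stablest theorem. Ours uses a sorting step, the triangle inequality, the central limit theorem and one derivative. It covers anonymous and non-anonymous rules alike.
\end{abstract}

\tableofcontents

\section{Introduction}

A planner who protects agents' privacy by randomly flipping their reports will sometimes reach a decision that the true reports did not call for. The probability of this event is the \emph{noise sensitivity} of the decision rule. A rule that ignores the reports is immune to noise, but it raises no revenue.

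\citet{PE}, henceforth PE, ask which rule is least sensitive to noise among those that meet a revenue target.\footnote{Our numbering of their results, and our comments on them, refer to the arXiv version dated May 2024. We have not compared it with the journal text.} Their economy has $n$ agents with independent uniform binary types, and a fixed flip probability. Their main theorem concerns a target that is a fixed fraction of the asymptotically maximal revenue. It says that, as $n\to\infty$, it is optimal to count the favorable reports and compare the count with a threshold.

PE's proof restricts attention to anonymous rules, relaxes the revenue constraint to a constraint on the probability of provision, and applies the Majority is Stablest theorem. For that theorem they refer to a proof based on Borell's Gaussian inequality and the invariance principle.

We show that none of these tools is needed if one keeps the revenue constraint. Take any rule. First \emph{sort} it, so that a favorable report never counts against provision. Then \emph{average} it over all relabelings of the agents. What comes out is a lottery over threshold rules, with at least as much expected revenue and no more expected noise sensitivity. It remains to compare a lottery with a single threshold. In a large economy, the noise sensitivity of a threshold rule is an increasing convex function of its revenue, so the lottery gains nothing.

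The argument applies directly to every rule. This matters, because the planner's problem need not have an anonymous solution, contrary to PE's Remark~3 (see Remark~\ref{rem:anon} below). We measure revenue by the functional for which PE state their theorem. It equals the largest total expected payment when the low type values the good at zero. In the other cases it omits a factor of $n$ from one term, as Remark~\ref{rem:revenue} explains.

\paragraph{Related Literature.}
The model and the theorem are PE's, and theirs is the only earlier proof we know. Majority is Stablest is due to \citet{MOO}, who build on \citet{Borell}. \citet{DMN} give a shorter proof by induction and hypercontractivity, and \citet{EMR} give one by stochastic calculus. Either could be inserted into PE's argument, although rules with influential agents would still need separate treatment. We neither use nor reprove Majority is Stablest.

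Our tools are classical. Sorting is the shifting operation of \citet{Kleitman}. That it does not raise noise sensitivity is known; see \citet{MO} and \citet[Theorem~3.2]{LM}. Averages of a monotone function over the levels of the cube appear in \citet[proof of Theorem~3.1]{BKS}. Extending a cut function to a convex function, which splits over level sets, is an instance of the construction of \citet{Lovasz}. Writing a monotone allocation as a lottery over thresholds is familiar from the theory of posted prices \citep[Chapter~2]{Borgers}. The derivative that we compute appears, in another parametrization, in PE's Appendix~A.6. Our contribution is to observe that these facts, together with convexity in revenue, prove the theorem.

Two other papers are close in subject. \citet{GNR} connect revenue in public projects to the analysis of Boolean functions. \citet{EV} study the welfare and accuracy of voting rules under the same noise.

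\section{Model}

\subsection{Mechanisms and Noisy Reports}
The profile of types $x$ is uniform on $\{-1,+1\}^n$. Each agent sends a message in $\{-1,+1\}$, and the messages are flipped independently with probability $\delta\in(0,1/2)$. We write $y$ for the profile that the planner receives when everyone is truthful. The pairs $(x_i,y_i)$ are then i.i.d., with
\[
\BE[x_i]=\BE[y_i]=0,\qquad \BE[x_iy_i]=\rho:=1-2\delta\in(0,1).
\]

A \emph{social choice function} (SCF), or rule, is a map $f:\{-1,+1\}^n\to\{0,1\}$. It is \emph{monotone} if it is nondecreasing in each coordinate, and \emph{anonymous} if it depends only on $\nu_n(x):=\sum_i x_i$. Given payment rules $p_i:\{-1,+1\}^n\to\BR$, agent $i$ has utility $\frac{b+x_i}{2}f(y)-p_i(y)$, where $b\in[0,1]$. We call $f$ \emph{implementable} if some payment rules make truthful reporting a Bayes--Nash equilibrium in which every type has nonnegative interim utility.

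\subsection{Noise Sensitivity and Revenue}
The noise sensitivity of an SCF is $\NS[f]:=\BP(f(x)\ne f(y))$. Since $f$ takes values in $\{0,1\}$,
\begin{equation}\label{eq:NS}
\NS[f]=\BE\,|f(x)-f(y)|=2\,\BE[f]-2\,\BE[f(x)f(y)].
\end{equation}
Revenue is the linear functional defined in PE's equation~(4.4):
\begin{equation}\label{eq:R}
\Rev[f]:=\rho\,\BE[f(x)\nu_n(x)]+\frac{b-1}{2}\,\BE[f].
\end{equation}

\section{Main Result}

For a normalized target $r>0$, the planner's problem is
\begin{equation}\label{eq:problem}
\mathcal V_n(r):=\min\big\{\NS[f]:\ f\text{ is an implementable SCF and }\Rev[f]\ge r\rho\sqrt n\,\big\}.
\end{equation}

\begin{notation}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $0<r\le1/\sqrt{2\pi}$, let $\varphi^{-1}(r)$ be the nonnegative solution of $\varphi(t)=r$. Let $(X,Y)$ be a jointly Gaussian pair of standard normals with correlation $\rho$, and put
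\[
N(t):=\BP(\text{exactly one of }X,Y\text{ is at least }t)=2\Phi(t)-2\,\BP(\max\{X,Y\}<t).
\]
The function $N$ is continuous. It is even, since $(-X,-Y)$ has the law of $(X,Y)$.
\end{notation}

\begin{definition}
The \emph{linear threshold function} (LTF) with threshold $t\in\BR$ is
\[
L_t(x):=\mathbf 1\{\nu_n(x)/\sqrt n\ge t\}.
\]
The two constant rules are LTFs. PE's candidates for~\eqref{eq:problem} are
\begin{equation}\label{eq:candidates}
\bar\ell_n:=L_{\varphi^{-1}(r)+o(1)}\qquad\text{and}\qquad \underline\ell_n:=L_{-\varphi^{-1}(r)+o(1)}.
\end{equation}
\end{definition}

\begin{theorem}[PE, Theorem 1]\label{thm:main}
Fix $\delta\in(0,1/2)$, $b\in[0,1]$ and $r\in(0,1/\sqrt{2\pi})$, and let revenue be given by~\eqref{eq:R}. The $o(1)$ terms in~\eqref{eq:candidates} can be chosen so that both rules are feasible in~\eqref{eq:problem} for all large $n$. For every such choice,
\begin{equation}\label{eq:main}
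\mathcal V_n(r)\le\NS[\ell_n]\le\mathcal V_n(r)+o(1)\qquad\text{for }\ell_n\in\{\underline\ell_n,\bar\ell_n\}.
\end{equation}
Moreover, $\mathcal V_n(r)\to N(\varphi^{-1}(r))$.
\end{theorem}

The range of $r$ is the one PE adopt in their Section~6.1. Remark~\ref{rem:uniform} treats the endpoint $r=1/\sqrt{2\pi}$ and uniformity in $r$.

Section~\ref{sec:implement} records that LTFs are implementable. Section~\ref{sec:rule} compares an arbitrary rule with a lottery over LTFs, and Section~\ref{sec:proof} deduces the theorem.

\section{Implementation under Noise}\label{sec:implement}

The next statement is the usual two-type calculation, which also underlies PE's Proposition~2. We prove it in Appendix~\ref{app:proof}. The proof of Theorem~\ref{thm:main} needs only the fact that LTFs, being monotone, are implementable.

\begin{proposition}[Implementation]\label{prop:implement}
An SCF $f$ is implementable if and only if $\BE[f(x)x_i]\ge0$ for all $i$. In particular, monotone SCFs are implementable. When $f$ is implementable, the largest expected payment obtainable from agent $i$ is $\rho\,\BE[f(x)x_i]+\frac{b-1}{2}\BE[f]$.
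\end{proposition}

\section{Noise in the Allocation Rule}\label{sec:rule}

The two lemmas of this section hold for every $n$, with no error term.

\begin{lemma}[Sorting]\label{lem:sort}
For every SCF $f$ there is a monotone SCF $g$ with $\Rev[g]\ge\Rev[f]$ and $\NS[g]\le\NS[f]$.
\end{lemma}

\begin{proof}
Suppose that $f$ is not monotone in coordinate $i$. Write $f=a+x_id$, where the functions $a$ and $d$ do not depend on $x_i$. Then $d$ is negative somewhere. Put $f^*:=a+x_i|d|$. This exchanges the values of $f$ at any two profiles that differ only in coordinate $i$ and at which monotonicity fails. So $f^*$ is an SCF with the same mean as $f$, and
\[
\Rev[f^*]-\Rev[f]=\rho\,\BE\big[(|d|-d)\,x_i\nu_n\big]=\rho\,\BE\big[|d|-d\big]>0.
\]
Since $(x_i,y_i)$ is independent of the other pairs,
\[
\BE[f(x)f(y)]=\BE[a(x)a(y)]+\rho\,\BE[d(x)d(y)].
\]
Replacing $d$ by $|d|$ cannot lower this quantity, so $\NS[f^*]\le\NS[f]$ by~\eqref{eq:NS}. Repeat the operation as long as the rule is not monotone. Revenue rises each time and there are finitely many SCFs, so the process stops.
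\end{proof}

\begin{lemma}[Averaging]\label{lem:average}
For every monotone SCF $g$ there are finitely many thresholds $t_k$, and weights $w_k\ge0$ summing to one, such that
\[
\Rev[g]=\sum_k w_k\,\Rev[L_{t_k}]\qquad\text{and}\qquad \NS[g]\ge\sum_k w_k\,\NS[L_{t_k}].
\]
\end{lemma}

\begin{proof}
Let $h(x):=\frac1{n!}\sum_\pi g(\pi x)$, where $\pi$ runs over the permutations of the coordinates. Each $\pi$ preserves $\nu_n$, and $(\pi x,\pi y)$ has the law of $(x,y)$. Linearity and the triangle inequality therefore give
\[
\Rev[g]=\Rev[h]\qquad\text{and}\qquad\NS[g]\ge\BE\,|h(x)-h(y)|.
\]
The function $h$ is monotone, takes values in $[0,1]$, and depends only on the number $k$ of coordinates equal to $+1$. Call its values $h_0\le\dots\le h_n$, and set $h_{-1}:=0$ and $h_{n+1}:=1$. Then
\[
h=\sum_{k=0}^{n+1}w_kL_{t_k},\qquad\text{where }w_k:=h_k-h_{k-1}\text{ and }t_k:=\frac{2k-n}{\sqrt n}.
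\]
This proves the claim about revenue. For given $x$ and $y$, the differences $L_{t_k}(x)-L_{t_k}(y)$ are all nonnegative if $\nu_n(x)\ge\nu_n(y)$, and all nonpositive otherwise. Hence
\[
|h(x)-h(y)|=\sum_k w_k\,|L_{t_k}(x)-L_{t_k}(y)|.
\]
Taking expectations proves the claim about noise sensitivity.
\end{proof}

\section{Proof of the Main Result}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\tau:=\varphi^{-1}(r)$. We (i) find the limiting revenue and noise sensitivity of LTFs, (ii) show that the resulting curve lies above its tangent at $\tau$, and (iii) average this inequality over the lottery of Lemma~\ref{lem:average}.

\subsubsection*{Step (i)}
We claim that there are numbers $\ve_n\to0$, depending only on $n$, $\delta$ and $b$, such that
\begin{equation}\label{eq:clt}
\big|\NS[L_t]-N(t)\big|\le\ve_n\quad\text{and}\quad\left|\frac{\Rev[L_t]}{\rho\sqrt n}-\varphi(t)\right|\le\ve_n\qquad\text{for all }t\in\BR.
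\end{equation}
By the central limit theorem, $(X_n,Y_n):=(\nu_n(x),\nu_n(y))/\sqrt n$ converges in law to $(X,Y)$. When real random variables converge in law to an atomless limit, the probabilities of intervals converge uniformly (P\'olya's theorem). This gives the first bound, because
\[
\NS[L_t]=2\,\BP(X_n<t)-2\,\BP(\max\{X_n,Y_n\}<t).
\]
For the second, $\Rev[L_t]/(\rho\sqrt n)$ is within $1/(2\rho\sqrt n)$ of
\[
\BE\big[X_n\mathbf 1\{X_n\ge t\}\big]=\int_0^\infty\big(\BP(X_n\ge t,\ X_n>u)-\BP(t\le X_n<-u)\big)\dd u.
\]
The integrand converges to its Gaussian counterpart uniformly in $t$ and $u$. Its absolute value is at most $\min\{1,u^{-2}\}$, by Chebyshev's inequality. So the integral converges, uniformly in $t$, to $\BE[X\mathbf 1\{X\ge t\}]=\varphi(t)$.

\subsubsection*{Step (ii)}
Let $\kappa:=\sqrt{(1-\rho)/(1+\rho)}<1$. Given $X=t$, the variable $Y$ is normal with mean $\rho t$ and variance $1-\rho^2$, so it is below $t$ with probability $\Phi(\kappa t)$. By symmetry, $\max\{X,Y\}$ has density $2\varphi(t)\Phi(\kappa t)$. Using $\varphi'(t)=-t\varphi(t)$, we obtain
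\begin{equation}\label{eq:derivative}
N'(t)=-\big(4\Phi(\kappa t)-2\big)\varphi(t)=\lambda(t)\varphi'(t),\qquad\text{where }\lambda(t):=4\int_0^\kappa\varphi(ut)\dd u.
\end{equation}
The function $\lambda$ takes values in $(0,2)$ and decreases on $[0,\infty)$. The even function $N-\lambda(\tau)\varphi$ has derivative $(\lambda(t)-\lambda(\tau))\varphi'(t)$, which is nonpositive on $[0,\tau]$ and nonnegative on $[\tau,\infty)$. It is therefore minimized at $\tau$. That is,
\begin{equation}\label{eq:tangent}
N(t)\ge N(\tau)+\lambda(\tau)\big(\varphi(t)-r\big)\qquad\text{for all }t\in\BR.
\end{equation}

\subsubsection*{Step (iii)}
Let $f$ be any SCF with $\Rev[f]\ge r\rho\sqrt n$. Apply Lemma~\ref{lem:sort}, then Lemma~\ref{lem:average}, then~\eqref{eq:clt}. We get weights and thresholds with
\[
\sum_kw_k\varphi(t_k)\ge r-\ve_n\qquad\text{and}\qquad\NS[f]\ge\sum_kw_kN(t_k)-\ve_n.
\]
Averaging~\eqref{eq:tangent} with these weights yields
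\begin{equation}\label{eq:lower}
\NS[f]\ge N(\tau)-3\ve_n.
\end{equation}

For large $n$ we have $r+\ve_n\le1/\sqrt{2\pi}$, so $\tau_n:=\varphi^{-1}(r+\ve_n)$ is defined, and $\tau_n\to\tau$. The rules $L_{\tau_n}$ and $L_{-\tau_n}$ meet the revenue target by~\eqref{eq:clt}, and are implementable by Proposition~\ref{prop:implement}. Thus feasible choices in~\eqref{eq:candidates} exist. For any such choice, $\NS[\ell_n]\to N(\tau)$ by~\eqref{eq:clt}, since $N$ is even and continuous. Together with~\eqref{eq:lower}, this gives
\[
N(\tau)-3\ve_n\le\mathcal V_n(r)\le\NS[\ell_n]=N(\tau)+o(1),
\]
which proves the theorem.\qed

\subsection{Additional Remarks}

\begin{remark}[Why we keep the revenue constraint]
By~\eqref{eq:derivative}, $N(t)$ is convex as a function of the limiting revenue $\varphi(t)$, but strictly concave as a function of the provision probability $1-\Phi(t)$. At a given provision probability, lotteries therefore do better than a single threshold, and Lemma~\ref{lem:average} cannot give the sharp bound. It is the relaxation to the provision probability that creates the need for Majority is Stablest.
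\end{remark}

\begin{remark}[Uniformity in the target]\label{rem:uniform}
The proof of~\eqref{eq:lower} is valid for every $n$ and every $r\in(0,1/\sqrt{2\pi}\,]$. So~\eqref{eq:main} also holds at $r=1/\sqrt{2\pi}$, along those $n$ for which $\ell_n$ is feasible. Next, \eqref{eq:tangent} for the target $r+\ve_n$, evaluated at $t=\tau$, gives $N(\tau_n)\le N(\tau)+2\ve_n$. Hence
\[
\NS[L_{\pm\tau_n}]\le\mathcal V_n(r)+6\ve_n\qquad\text{whenever }0<r\le1/\sqrt{2\pi}-\ve_n.
\]
Within this range the target may vary with $n$.
\end{remark}

\begin{remark}[Anonymity]\label{rem:anon}
Problem~\eqref{eq:problem} can fail to have an anonymous solution. Take $n=3$ and $b=1$, and require $\Rev[f]\ge\rho/2$. Provision at the levels $\nu_3=3,1,-1,-3$ contributes $\frac38,\frac38,-\frac38,-\frac38$ to $\Rev[f]/\rho$. So the only feasible anonymous rule is majority, $\frac12+\frac14(x_1+x_2+x_3-x_1x_2x_3)$. By~\eqref{eq:NS}, its noise sensitivity is $\delta+(\rho-\rho^3)/8$. The rule $\mathbf 1\{x_1=+1\}$ is also feasible, and its noise sensitivity is only $\delta$.
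\end{remark}

\begin{remark}[The revenue formula]\label{rem:revenue}
Summing the payments in Proposition~\ref{prop:implement} over the agents gives $\BE[f\cdot(\rho\nu_n-\gamma)]$ with $\gamma=n(1-b)/2$. PE's formula~\eqref{eq:R} has $(1-b)/2$ in place of $\gamma$. The two agree when $b=1$. When $b<1$, the inequality $f\cdot(\rho\nu_n-\gamma)\le\nu_n^2/(4\gamma)$ bounds the total expected payment by $1/(2(1-b))$, so it cannot meet a target of order $\sqrt n$ for large $n$. Thus Theorem~\ref{thm:main} covers PE's statement for every $b\in[0,1]$. If revenue is instead read as the total expected payment, it covers the only fixed value of $b$ for which the problem remains feasible.
\end{remark}

\section{Conclusion}

In PE's model, every rule is weakly dominated, in revenue and noise sensitivity, by a threshold rule whose threshold is drawn at random in advance. This is true in an economy of any size. A large economy is used only to pass to the Gaussian curve, whose convexity shows that randomizing the threshold brings no asymptotic gain.

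\appendix
\section{Proof of Proposition~\ref{prop:implement}}\label{app:proof}

Fix an agent $i$, and let the others be truthful. Write $v_\pm:=(b\pm1)/2$ for the two valuations. If $i$ sends $\pm1$, the good is provided with probability $F_\pm:=\BE[f]\pm\rho\,\BE[f(x)x_i]$. Let $P_\pm$ be the corresponding expected payments. Every pair $(P_-,P_+)$ can be obtained, since $p_i(y)=\alpha+\beta y_i$ gives $P_\pm=\alpha\pm\rho\beta$. The incentive and participation constraints read
\[
v_-(F_+-F_-)\le P_+-P_-\le v_+(F_+-F_-),\qquad P_-\le v_-F_-,\qquad P_+\le v_+F_+.
\]
Since $v_+-v_-=1$, they force $F_+\ge F_-$, which is the condition $\BE[f(x)x_i]\ge0$. Conversely, suppose that $F_+\ge F_-$, and take
\[
P_-=v_-F_-,\qquad P_+=P_-+v_+(F_+-F_-)=v_+F_+-F_-.
\]
These payments satisfy all the constraints, and each is as large as the constraints allow. Their average is $v_-\BE[f]+\rho\,\BE[f(x)x_i]$.\qed

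\end{document}
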